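# Where the Power Law Core of a Random Sample Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatterbauer showed that sampling from a truncated power law preserves the "core" of the expected redundancy distribution, but left the extent of this core open. We determine it for the observed sample of a finite data set. The sampled fraction $r$ may tend to zero, and the sample may consist of whole sources, each holding up to $s$ pieces of information. We first give necessary and sufficient conditions for a power law core in the cumulative counts, in the expected frequencies, and in the observed frequencies. We then locate the end of the core, including the leading constant. Suppose about $Nk^{-\gamma}$ pieces occur at least $k$ times, up to a cutoff $K$, and put $m=Nr^\gamma$. When single data items are sampled without replacement, the observed frequencies stay within a factor $1\pm\varepsilon$ of the power law up to
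$$(1+o(1))\min\Big\{rK,\ \big(\gamma(\gamma+1)h(\varepsilon)\,m/\log m\big)^{1/(\gamma+1)}\Big\},\qquad h(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon,$$
and no further. For sources of size $s$, the exact worst case is obtained by replacing $m$ with $m/s$.

## 1 Introduction

A familiar rule of thumb says that a random sample from power law data follows the same power law, apart from its two ends. Gatterbauer [11, Theorem 1] established this in a model of information acquisition: sampling a fraction $r$ from a truncated power law with exponent $\gamma$ keeps the core and shortens the tail. In his notation, the $k$-recall satisfies $r_{uk}\approx r^\gamma$ for $k_1<k<k_2$. That theorem concerns expected values for infinitely large data, and it does not specify $k_1$ or $k_2$. Someone who holds one sample of one finite corpus needs more. How regular must the corpus be? Does it matter that a crawler fetches whole pages? Above all, *how far does the core of the observed sample extend?*

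In this paper we answer these questions. The answer depends on the plot. The cumulative counts follow a power law exactly where those of the data do, after scaling by $r$. The count-frequency plot needs data that are evenly spread at the resolution of the sampling noise. It can also end much earlier, when the predicted count at $k$ drops to order $s\log k$.

**Main contributions.** (1) We characterize the data sets whose samples have a power law core on a given window (Theorem 1). The conditions are necessary and sufficient, and the conclusion holds simultaneously for all $k$ in the window. (2) For truncated power laws, we find the end of the observed core up to a factor $1+o(1)$ (Theorem 2). (3) Both results cover the sampling of whole sources with arbitrary overlaps, and give its exact worst-case cost. (4) We derive the shape of the shortened tail (Proposition 1).

Sections 3 and 4 state the results. The complete proofs are in the appendix.

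## 2 Basic notions

**Data and samples.** A data set has $a_u$ pieces of information. Piece $i$ has *redundancy* $\rho_i\ge1$, the number of data items that represent it. Put $a=\sum_i\rho_i$ and $a_{uk}=\#\{i:\rho_i\ge k\}$. The *recall* $r\in(0,1)$ is such that $ra$ is an integer.

An *$s$-arrangement* distributes the data over $M$ sources, where $b=rM$ is an integer. Piece $i$ occurs once in each source of a set $T_i\subseteq\{1,\dots,M\}$ with $|T_i|=\rho_i$. Each source holds at most $s$ pieces and may be empty. The *sample* is a uniformly random set $S$ of $b$ sources, and piece $i$ appears in it $X_i=|S\cap T_i|$ times. For example, sampling edges of a graph and recording the vertex degrees is a case with $s=2$.

Two arrangements have a special role.

- The *plain* arrangement has $M=a$ and disjoint sets $T_i$. This is the sampling of data items without replacement studied in [11].
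- The *nested $s$-arrangement* sorts the pieces by redundancy and cuts the list into consecutive blocks of $s$ pieces, the last one possibly shorter. Different blocks use disjoint sources, and the sets $T_i$ within a block are nested. Empty sources are added so that $M=a$. For $s=1$ this is the plain arrangement.

We study the *layers*, the *observed frequencies* and the *expected frequencies*:
$$B_k=\#\{i:X_i\ge k\},\qquad D_k=\#\{i:X_i=k\},\qquad \mu_k=\sum_i p_i(k),$$
where $p_i(k)=\binom{\rho_i}{k}r^k(1-r)^{\rho_i-k}$. Here $\mu_k$ is the mean count when sources are kept independently with probability $r$. It equals the quantity $a_u\Delta_k$ of [11]. The *$k$-recall* is $r_{uk}=B_k/a_{uk}$. To put the data on the scale of the sample, we write
$$y_i=r\rho_i,\qquad \nu(I)=\#\{i:y_i\in I\}.$$

**Profiles.** Fix $1<\beta_1\le\beta_2$. A *profile* is a function $\lambda:(0,\infty)\to(0,\infty)$ with
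$$(y/z)^{\beta_2}\le\lambda(z)/\lambda(y)\le(y/z)^{\beta_1}\qquad\text{for } y\le z.$$
We put $\Lambda(y)=\int_y^\infty\lambda$. The main example is $\lambda(y)=\gamma my^{-\gamma-1}$, with $\Lambda(y)=my^{-\gamma}$. Broken power laws and drifting exponents are also allowed.

**Limits and windows.** The data set, the arrangement, $r$, $s$, $\lambda$ and the *window* $(k_1,k_2)$ all depend on a suppressed index $n\to\infty$. We assume:

- **(A1)** $r\le r_0$ for a constant $r_0<1$, $\;k_1\to\infty$, and $k_2\ge2k_1$.
- **(A2)** $\nu[y,\infty)\le H\Lambda(y)$ for all $y>0$, where $H\ge1$ and $\log H=o(k_1)$.

Assumption (A2) is the only restriction on the data outside the window. A limit holds *inside the window* if it holds uniformly on
$$W_\delta=[(1+\delta)k_1,\ (1-\delta)k_2]$$
for every fixed $\delta\in(0,1/4]$. For random quantities, this means that the maximal error over the integers of $W_\delta$ tends to $0$ in probability. A sequence is *interior* if it stays in some $W_\delta$. We write "whp" for "with probability tending to 1".

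## 3 Which data sets give a power law core

We consider three conditions, each required inside the window:
$$\frac{\nu[y,\infty)}{\Lambda(y)}\to1, \tag{L}$$
$$\frac{\nu[y,\,y+t\sqrt y)}{t\sqrt y\,\lambda(y)}\to1\quad\text{for every fixed }t>0, \tag{F}$$
$$\frac{\lambda(y)}{s\log y}\to\infty. \tag{S}$$

**Theorem 1 (Characterization of the core).** *Assume (A1) and (A2). All limits below are inside the window.*

*(a) For any arrangement, with sources of any size, $B_k/\Lambda(k)\to1$ in probability if and only if (L) holds.*

*(b) $\mu_k/\lambda(k)\to1$ if and only if (F) holds.*

*(c) $D_k/\lambda(k)\to1$ in probability for every $s$-arrangement if and only if (F) and (S) hold. For $s=1$, convergence for the plain arrangement alone already implies (F) and (S).*

The proof of (a) shows that few pieces land far from their means. For (b), sampling acts locally as a Gaussian convolution, and this convolution is injective. For (c), we trap the sample between two independent-inclusion samples that almost never disagree on a given piece. This lets us apply Finner's inequality with no loss in the constant. A second moment argument in the nested arrangement gives the converse.

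Condition (F) is much weaker than a power law for the individual frequencies of the data. It only constrains bins of redundancies of width about $\sqrt{\rho/r}$. For instance, it survives rounding all redundancies to even numbers. Rounding them to perfect squares leaves gaps of about $2\sqrt{ry}$ in $\nu$. This preserves (L), but destroys (F) unless $r\to0$.

## 4 The core of truncated power laws

Fix $\gamma>0$. A data set is a *truncated power law* with size $N$ and integer cutoff $K\le N^{1/\gamma}$ if no redundancy exceeds $K$ and
$$a_{uj}=N(j^{-\gamma}-K^{-\gamma})+O(Nj^{-\gamma-1}+1)\qquad(1\le j\le K), \tag{T}$$
with a fixed implied constant. This covers all three power law families of [11], cut off at $K$ and with the layer counts rounded to integers. It also covers the untruncated Zipf data $\rho_i=\lfloor(N/i)^{1/\gamma}\rfloor$, with $K=\lfloor N^{1/\gamma}\rfloor$. In this section,
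$$m=Nr^\gamma,\qquad\Lambda(y)=my^{-\gamma},\qquad\lambda(y)=\gamma my^{-\gamma-1}.$$
Assumption (A2) then holds automatically.

**Corollary 1 (Three cores).** *Assume (T) and (A1). The convergence in the three parts of Theorem 1 holds, respectively, if and only if*

*(a) $k_2=o(rK)$;*

*(b) $\limsup k_2/(rK)\le1$ and $k_2^{\gamma+1/2}=o(m)$;*

*(c) $\limsup k_2/(rK)\le1$ and $k_2^{\gamma+1}\log k_2=o(m/s)$.*

*In case (a), $r_{uk}/r^\gamma\to1$ in probability inside the window.*

Thus the rule $r_{uk}\approx r^\gamma$ holds for the observed sample throughout $1\ll k\ll rK$, however the data are bundled into sources. For Zipf data with $s=1$, the three cores end at the different orders $m^{1/\gamma}$, $m^{1/(\gamma+1/2)}$ and $(m/\log m)^{1/(\gamma+1)}$.

We next fix a tolerance $\varepsilon\in(0,1)$ and locate the first violation,
$$k_{\rm end}=\min\{k\ge k_1:\ |D_k-\lambda(k)|>\varepsilon\lambda(k)\}.$$
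With $h(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon$, put
$$\kappa=\Big(\gamma(\gamma+1)\,h(\varepsilon)\,\frac{m/s}{\log(m/s)}\Big)^{1/(\gamma+1)},\qquad \boxed{k_*=\min\{rK,\ \kappa\}}.$$

**Theorem 2 (End of the core).** *Assume (T), $r\le r_0<1$ and $m/s\to\infty$. Let $k_1\to\infty$ with $k_1=o(k_*)$. For every $s$-arrangement and every fixed $\delta>0$, whp $k_{\rm end}\ge(1-\delta)k_*$. For the nested $s$-arrangement, and so for the plain arrangement with $s=1$,*
$$k_{\rm end}/k_*\to1\quad\text{in probability.}$$

The proof balances two effects. A deviation at a single $k$ has probability about $e^{-h(\varepsilon)\lambda(k)/s}$ in the worst arrangement, and there are about $k$ opportunities for one.

The core can reach beyond the corresponding core of the data. In Zipf data, most redundancies $j\gg N^{1/(\gamma+1)}$ do not occur at all. Yet for $s=1$ the sample's core extends to the counts produced by redundancies of size $\kappa/r\asymp(N/(r\log m))^{1/(\gamma+1)}$. This is far larger when $r\log m\to0$.

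It remains to describe the tail. Let $\Phi$ be the standard normal distribution function.

**Proposition 1 (Shape of the shortened tail).** *Assume (T), $r\le r_0<1$ and $rK\ge k_1\to\infty$.*

*(a) If $NK^{-\gamma}\to\infty$, then for every arrangement*
$$\sup_{k\ge k_1}\Big|\frac{B_k}{\Lambda(k)}-\Big(1-\Big(\frac{k}{rK}\Big)^{\gamma}\Big)_+\Big|\to0\quad\text{in probability.}$$

*(b) If $\lambda(rK)/(s\log (rK))\to\infty$, then for every $s$-arrangement*
$$\sup_{k\ge k_1}\Big|\frac{D_k}{\lambda(k)}-\Phi\Big(\frac{rK-k}{\sqrt{r(1-r)K}}\Big)\Big|\to0\quad\text{in probability.}$$

Part (b) contains both claims of [11, Theorem 1], the unchanged core and the shortened tail, now for the observed sample. Informally, our results read as follows.

**Rule of thumb (End of the core).** *The cumulative plot of a sample can be trusted while $k$ is large but well below $rK$. The count-frequency plot can be trusted to within $\pm\varepsilon$ while $k<rK$ and the predicted count exceeds $s\log k/h(\varepsilon)$.*

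## 5 Related Work

Stumpf, Wiuf and May [17] showed that sampling does not preserve exact power laws. Cooper and Lu [5] found the distributions that are invariant above a fixed degree, and proved concentration with an additive error for random induced subgraphs. DuBois, Eubank and Srinivasan [7] treated expected degree sequences after independent edge removal and gave concentration bounds. Levina and Priesemann [16] derived the large-$k$ scaling of subsampled power laws.

Parts (a) and (b) of Theorem 1 are uniform, finite-window forms of classical ideas. For one fixed distribution and fixed $r$, the transfer of a regularly varying tail to a random sum, and its converse, are treated by Faÿ et al. [8]. Bloznelis [3] gives local results for such sums. The link between binomial averages and averages over windows of square-root length appears in the Tauberian theorems of Diaconis and Stein [6] and Bingham [2]. Our proof of (b) follows that line of thought.

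Sampling with replacement is the infinite urn scheme surveyed in [13]. Ben-Hamou, Boucheron and Ohannessian [1] prove concentration inequalities for its counts. Their variance factor for $D_k$ is $\mathbf ED_k$ for a Poisson sample size, but on power laws it is of order $k\,\mathbf ED_k$ for a fixed sample size. Lemma 4 avoids such a loss in our model. Garza and Wang [10] study counts of blocks of growing size in related random partitions.

The exponent $1/(\gamma+1)$ is known from other models. Yao, van der Hoorn and Litvak [18] show that it governs which values occur among independent power law degrees. Brightwell and Luczak [4] prove concentration of the degree counts of the preferential attachment tree with $t$ vertices up to degree $(t/\log t)^{1/3}$, which is optimal up to a logarithmic factor. We know of no earlier necessary and sufficient condition for the observed frequencies of a sample, and no earlier determination of the constant in Theorem 2.

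We borrow three tools. The tail bound for overlapping sources comes from Finner's inequality [9] and is the read-$k$ bound of Gavinsky et al. [12]. The nested arrangement adapts their extremal example of repeated variables to unequal redundancies. Coupling a sample of fixed size with independent inclusion goes back to Hájek [14].

## 6 Discussion and Outlook

We have replaced the unspecified range in the theorem of [11] by exact conditions and an explicit endpoint. Bundling data into sources does not affect the core of the cumulative plot. In the worst case, it affects the core of the count-frequency plot exactly as dividing the size of the data by $s$ would.

Some limits remain. For $s\ge2$, the necessity of (S) is a worst-case statement, and a particular arrangement may do better. We assume that $r$ stays away from $1$ and that a source holds each piece at most once. Our results are asymptotic and give no convergence rates. A natural next question is which statistic of the overlaps replaces $s$ for a given arrangement.

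## References

1. A. Ben-Hamou, S. Boucheron, M. I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli* 23 (2017), 249–287.
2. N. H. Bingham. Tauberian theorems and the central limit theorem. *Ann. Probab.* 9 (1981), 221–231.
3. M. Bloznelis. Local probabilities of randomly stopped sums of power law lattice random variables. arXiv:1801.01035.
4. G. Brightwell, M. Luczak. Vertices of high degree in the preferential attachment tree. arXiv:1012.5550.
5. J. Cooper, L. Lu. Where do power laws come from? arXiv:math/0702463.
6. P. Diaconis, C. Stein. Some Tauberian theorems related to coin tossing. *Ann. Probab.* 6 (1978), 483–490.
7. T. DuBois, S. Eubank, A. Srinivasan. The effect of random edge removal on network degree sequence. *Electron. J. Combin.* 19(1) (2012), P51.
8. G. Faÿ, B. González-Arévalo, T. Mikosch, G. Samorodnitsky. Modeling teletraffic arrivals by a Poisson cluster process. *Queueing Syst.* 54 (2006), 121–140.
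9. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20 (1992), 1893–1901.
10. J. Garza, Y. Wang. Second-order fluctuations for a phase transition in random partitions. arXiv:2607.01946.
11. W. Gatterbauer. Rules of thumb for information acquisition from large and redundant data. arXiv, December 2010.
12. D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-k families of functions. arXiv:1205.1478.
13. A. Gnedin, B. Hansen, J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. arXiv:math/0701718.
14. J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5 (1960), 361–374.
15. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.
16. A. Levina, V. Priesemann. Subsampling scaling: a theory about inference from partly observed systems. arXiv:1701.04277.
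17. M. P. H. Stumpf, C. Wiuf, R. M. May. Subnets of scale-free networks are not scale-free: sampling properties of networks. *PNAS* 102 (2005), 4221–4224.
18. D. Yao, P. van der Hoorn, N. Litvak. Average nearest neighbor degrees in scale-free networks. arXiv:1704.05707.

# A Nomenclature

| Symbol | Meaning |
|---|---|
| $\rho_i$, $y_i$, $X_i$ | redundancy of piece $i$, its mean in the sample, its value in the sample |
| $M$, $b$, $s$ | number of sources, number of sampled sources, maximal source size |
| $\nu$ | counting measure of the $y_i$ |
| $B_k$, $D_k$, $\mu_k$ | layers, observed frequencies, expected frequencies |
| $\lambda$, $\Lambda$ | profile and its tail integral |
| $\varphi_v$ | centered normal density with variance $v$ |
| $c$, $C$ | positive constants that do not depend on $n$ |

# B Details Section 3 (characterization of the core)

We realize the sample through independent uniform labels $U_1,\dots,U_M\in(0,1)$. The set $S$ consists of the $b$ sources with the smallest labels. We also put $S'=\{j:U_j\le r\}$ and $X_i'=|S'\cap T_i|$, so that $\mathbf P(X_i'=k)=p_i(k)$. A deterministic limit holds inside the window exactly when it holds along every interior sequence. Lemmas 1–4 do not involve $k_2$.

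## B.1 Standard estimates

**Profiles.** From the definition, $\lambda$ is continuous and decreasing, $\Lambda(y)\asymp y\lambda(y)$, and
$$(y/z)^{\beta_2-1}\le\Lambda(z)/\Lambda(y)\le(y/z)^{\beta_1-1}\qquad(y\le z).$$
In particular, changing the argument by a factor $1+O(\delta)$ changes $\lambda$ and $\Lambda$ by a factor $1+O(\delta)$.

**Integrality.** Let $f$ be $\lambda$ or $\Lambda$. If integer-valued variables $G_k$ satisfy $G_k/f(k)\to1$ in probability inside the window, then $f\to\infty$ inside the window.

Indeed, suppose $f(y)\to L<\infty$ along an interior subsequence. The case $L=0$ is impossible, since $G_{\lfloor y\rfloor}/f(\lfloor y\rfloor)$ is then either $0$ or large. If $L>0$, fix a small $\delta$. As $f$ is continuous and drops by a constant factor on $[y,(1+\delta)y]$, this interval contains a point $z$ where $f$ equals a fixed non-integer $L'<L$. Then $G_{\lfloor z\rfloor}\to L'$ in probability, which is impossible.

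**Tails.** Let $X$ be binomial or hypergeometric with mean $y$. Then $\mathbf Ee^{tX}\le\exp(y(e^t-1))$ for all real $t$. In the hypergeometric case this follows from [15, Theorem 4], which bounds the mean of a convex function of $X$ by its binomial counterpart. With $g(u)=u-1-\log u$, it follows that
$$\mathbf P(X\ge k)\le e^{-kg(y/k)}\ \ (y\le k),\qquad \mathbf P(X\le k)\le e^{-kg(y/k)}\ \ (y\ge k). \tag{1}$$

**Local probabilities.** Put $\delta_0=(1-r_0)/2$. Let $k\to\infty$ and $|y_i-k|\le\delta_0k$. Then $k/\rho_i\le2r_0/(1+r_0)<1$. Stirling's formula and Taylor's theorem give, uniformly,
$$p_i(k)=\frac{1+O(1/k)}{\sqrt{2\pi k(1-k/\rho_i)}}\exp\Big(-\frac{(k-y_i)^2}{2\rho_i\xi(1-\xi)}\Big)$$
for some $\xi$ between $r$ and $k/\rho_i$. Since $\rho_i\xi$ lies between $y_i$ and $k$,
$$p_i(k)\le Ck^{-1/2}e^{-(y_i-k)^2/(4k)}, \tag{2}$$
$$p_i(k)=(1+o(1))\,k^{-1/2}\varphi_{1-r}\big((y_i-k)/\sqrt k\big)\qquad\text{if }y_i-k=O(\sqrt k). \tag{3}$$

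**Overlapping sources.** Finner's inequality [9] states the following. If $f_i\ge0$ depends only on the independent variables $(U_j)_{j\in T_i}$, and each $j$ lies in at most $s$ sets $T_i$, then $\mathbf E\prod_if_i\le\prod_i(\mathbf Ef_i^s)^{1/s}$.

Let $V$ be a sum of indicators of this form, with $\mathbf EV\le\bar v$. Finner's inequality gives
$$\log\mathbf Ee^{t(V-\mathbf EV)/s}\le\frac{\mathbf EV}{s}(e^t-1-t)\le\frac{\bar v}{s}(e^{|t|}-1-|t|).$$
Taking $t=\pm\log(1+\varepsilon)$ yields
$$\mathbf P(|V-\mathbf EV|\ge\varepsilon\bar v)\le2e^{-h(\varepsilon)\bar v/s}. \tag{4}$$

## B.2 Proof Theorem 1(a) (layers)

For fixed $\delta\in(0,1/2]$, let $Z_k=Z_k(\delta)$ count the pieces for which either

- $y_i<(1-\delta)k$ and $X_i\ge k$, or
- $y_i>(1+\delta)k$ and $X_i\le k$.

Define $Z_k'$ in the same way from the $X_i'$.

**Lemma 1 (Far pieces).** *For some $c>0$ and all large $n$, both $\mathbf EZ_k$ and $\mathbf EZ_k'$ are at most $\lambda(k)e^{-ck}$ for all $k\ge k_1/2$. Consequently $\sup_{k\ge k_1/2}Z_k/\lambda(k)\to0$ in probability.*

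*Proof.* By (A2) and (1), pieces of the second kind contribute at most $H\Lambda(k)e^{-kg(1+\delta)}$.

For the first kind, put $u_j=(1-\delta)2^{-j}$ for $j\ge0$. At most $H\Lambda(k)2^{(j+2)\beta_2}$ pieces have $y_i\in[u_{j+1}k,u_jk)$, and each contributes at most $e^{-kg(u_j)}$. We have $g(u_j)\ge c(j+1)$, because $g(u_j)>0$ and $g(u_j)/j\to\log2$. So for large $n$ the sum over $j$ is at most $CH\Lambda(k)e^{-ck}$.

Finally, $H\Lambda(k)\le e^{o(k)}\lambda(k)$, which proves the first claim after decreasing $c$. Markov's inequality and summation over $k$ give the second. □

*Proof (Theorem 1(a)).* For every $k$,
$$\nu[(1+2\delta)k,\infty)-Z_k\le B_k\le\nu[(1-\delta)k,\infty)+Z_k. \tag{5}$$
Suppose (L) holds. On a given $W_{\delta'}$ and for small $\delta$, (5) and Lemma 1 give whp $B_k/\Lambda(k)=1+O(\delta)$ for all $k$. Let $\delta\to0$.

Conversely, let $y$ be interior, and put $k^-=\lfloor y/(1+2\delta)\rfloor$ and $k^+=\lceil y/(1-\delta)\rceil$. These are interior for small $\delta$, and (5) gives
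$$B_{k^+}-Z_{k^+}\le\nu[y,\infty)\le B_{k^-}+Z_{k^-}.$$
Whp both bounds are $(1+O(\delta))\Lambda(y)$. The middle term is deterministic, so (L) follows. □

## B.3 Proof Theorem 1(b) (expected frequencies)

Let $k\ge k_1$ be a sequence of integers, and fix $\delta\le\delta_0/2$. Let $\nu_k$ be the measure on $\mathbb R$ with mass $1/(\sqrt k\,\lambda(k))$ at $(y_i-k)/\sqrt k$ for each piece with $|y_i-k|\le\delta k$.

**Lemma 2 (Gaussian smoothing).** *Suppose $\nu_k[u,u+1]\le C$ for all $u$ and all large $n$. Then every subsequence has a further subsequence along which $r\to r_*$ and $\nu_k\to\nu_*$ vaguely. Along it, for every fixed $x\in\mathbb R$ and $l=\lfloor k+x\sqrt k\rfloor$,*
$$\frac{\mu_l}{\lambda(l)}\to\int\varphi_{1-r_*}(u-x)\,\nu_*(du).$$

*Proof.* The subsequence exists because the measures are locally uniformly bounded. Pieces with $|y_i-k|>\delta k$ satisfy $|y_i-l|>\delta l/2$. They contribute at most $\mathbf EZ_l'(\delta/2)=o(\lambda(l))$ to $\mu_l$.

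The remaining pieces satisfy $|y_i-l|\le\delta_0l$. By (2) and the bound on $\nu_k$, those at positions $u$ with $|u-x|>R$ contribute $O(e^{-cR^2}\lambda(k))$. To the others we apply (3) and vague convergence, choosing $R$ so that $\nu_*$ has no atom at $x\pm R$. Now use $\lambda(l)/\lambda(k)\to1$ and let $R\to\infty$. □

*Proof (Theorem 1(b)).* Either side of the equivalence implies, inside the window,
$$\nu[y,y+\sqrt y)\le C\sqrt y\,\lambda(y). \tag{6}$$
For (F) this is immediate. If $\mu_k/\lambda(k)\to1$, it holds because each piece in that interval has $p_i(\lceil y\rceil)\ge c/\sqrt y$ by (3). Hence Lemma 2 applies to every interior sequence $k$, with $\delta$ small enough.

For $y=k+O(\sqrt k)$ we have $\sqrt y\sim\sqrt k$ and $\lambda(y)\sim\lambda(k)$. So (F) says exactly that $\nu_k$ converges vaguely to Lebesgue measure along every interior sequence. In that case, Lemma 2 with $x=0$ gives $\mu_k/\lambda(k)\to1$.

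Conversely, suppose $\mu_k/\lambda(k)\to1$ inside the window. Let $(r_*,\nu_*)$ be a subsequential limit, and put $v=1-r_*>0$. Lemma 2 gives $\int\varphi_v(u-x)\,\nu_*(du)=1$ for all $x$. Expanding the square in the exponent, we get
$$\int e^{ux/v}\varphi_v(u)\,\nu_*(du)=\int e^{ux/v}\varphi_v(u)\,du\qquad(x\in\mathbb R).$$
Two finite measures with the same finite moment generating function coincide. Thus $\nu_*$ is Lebesgue measure, and (F) follows. □

## B.4 Concentration of the observed frequencies

Let $z\ge k_1$ satisfy $z=o(\sqrt b)$. Put $\tau=(z\sqrt b)^{-1/2}$, so that $\tau z\to0$ and $\tau\sqrt b\to\infty$. Define
$$r^\pm=(1\pm\tau)r,\qquad S^\pm=\{j:U_j\le r^\pm\},\qquad X_i^\pm=|S^\pm\cap T_i|,$$
$$D_k^-=\#\{i:y_i\le2k,\ X_i^-=X_i^+=k\},\qquad D_k^+=\#\{i:y_i\le2k,\ X_i^-\le k\le X_i^+\}.$$
Each $D_k^\pm$ is a sum of indicators to which (4) applies.

**Lemma 3 (Sandwich).** *Whp $S^-\subseteq S\subseteq S^+$, and then $D_k^-\le D_k\le D_k^++Z_k(1/2)$ for all $k$. Uniformly for $k_1\le k\le z$ and $y_i\le2k$,*
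$$(1-o(1))p_i(k)\le\mathbf P(X_i^-=X_i^+=k)\le\mathbf P(X_i^-\le k\le X_i^+)\le(1+o(1))p_i(k). \tag{7}$$
*Consequently $\mathbf ED_k^\pm=(1+o(1))\mu_k+o(\lambda(k))$, uniformly in this range.*

*Proof.* The sizes $|S^\pm|$ have means $(1\pm\tau)b$ and variances at most $2b$. By Chebyshev's inequality, $|S^-|\le b\le|S^+|$ except with probability $O(1/(\tau^2b))=o(1)$. This gives the inclusions and the bounds on $D_k$.

If $\rho_i<k$, all terms in (7) vanish. Otherwise,
$$\mathbf P(X_i^-=X_i^+=k)=\binom{\rho_i}{k}(r^-)^k(1-r^+)^{\rho_i-k}=p_i(k)(1-\tau)^k\Big(1-\frac{\tau r}{1-r}\Big)^{\rho_i-k}.$$
If $X_i^-\le k\le X_i^+$, then some $k$-element subset of $T_i$ lies in $S^+$ and contains $S^-\cap T_i$. A union bound over such subsets gives
$$\mathbf P(X_i^-\le k\le X_i^+)\le\binom{\rho_i}{k}(r^+)^k(1-r^-)^{\rho_i-k}=p_i(k)(1+\tau)^k\Big(1+\frac{\tau r}{1-r}\Big)^{\rho_i-k}.$$
Both correction factors are $1+O(\tau z)$, since $r\rho_i\le2k\le2z$. This proves (7). Pieces with $y_i>2k$ contribute $o(\lambda(k))$ to $\mu_k$ by Lemma 1, which gives the last claim. □

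**Lemma 4 (Uniform concentration).** *Let $z=o(\sqrt b)$, and let $J$ be a set of integers in $[k_1,z]$ on which $\mu_k\le(1+o(1))\lambda(k)$ uniformly. Suppose*
$$\liminf\frac{h(\varepsilon)\lambda(z)}{s\log z}>1.$$
*Then in any $s$-arrangement, whp $|D_k-\mu_k|\le\varepsilon\lambda(k)$ for all $k\in J$.*

*Proof.* Choose $\varepsilon'<\varepsilon$ and $\zeta>0$ so that $\varepsilon'(1+\zeta)<\varepsilon$ and, for large $n$, $h(\varepsilon')\lambda(z)/s\ge(1+\zeta)\log z$. By monotonicity, the last inequality also holds with any $k\in J$ in place of $z$.

By Lemma 3, we may use $\bar v=(1+\zeta)\lambda(k)$ in (4). Therefore
$$\mathbf P\big(|D_k^\pm-\mathbf ED_k^\pm|\ge\varepsilon'(1+\zeta)\lambda(k)\big)\le2k^{-1-\zeta}.$$
The sum over $k\ge k_1$ tends to $0$. Lemmas 1 and 3 complete the proof. □

The hypothesis $z=o(\sqrt b)$ will come for free. Since $a\le sM$, we have
$$sb\ge ra=\sum_iy_i. \tag{8}$$
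Suppose (F) holds and $z$ is interior. Summing (F) over disjoint intervals gives $\nu[z,(1+\delta)z]\ge cz\lambda(z)$ for small fixed $\delta$. Hence
$$z^2/b\le Cs/\lambda(z). \tag{9}$$

## B.5 Deviations in the nested arrangement

**Lemma 5 (Overshoot).** *Assume (F). Let $z$ be an interior sequence with*
$$\frac{\lambda(z)}{s}\to\infty,\qquad\limsup\frac{h(\varepsilon)\lambda(z)}{s\log z}<1.$$
*In the nested $s$-arrangement, for every fixed $\delta>0$, whp some $k\in[z,(1+\delta)z]$ has $D_k>(1+\varepsilon)\lambda(k)$.*

*Proof.* We may take $\delta\le\delta_0/2$ so small that $[(1-\delta)z,(1+2\delta)z]$ is interior. Let $J$ be the set of integers in $[z,(1+\delta)z]$. All estimates below are uniform over $J$. By (9), Lemma 3 applies with $2z$ in place of $z$.

Consider only the full blocks $Q$ whose values $y_i$ all lie in $[(1-\delta)z,(1+2\delta)z]$. Let $I_{Q,k}$ indicate that $X_i^-=X_i^+=k$ for all $i\in Q$. Put
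$$q_{Q,k}=\mathbf EI_{Q,k},\qquad V_k=\sum_QI_{Q,k},\qquad v_k=\mathbf EV_k.$$
Different blocks are independent, and each block has $I_{Q,k}=1$ for at most one $k$. By Lemma 3, whp $D_k\ge sV_k$ for all $k\in J$.

*Step 1: $v_k=(1+o(1))\lambda(k)/s$.* We have $sV_k\le\#\{i:X_i'=k\}$. So $v_k\le\mu_k/s$, and Theorem 1(b) gives the upper bound.

For the lower bound, let $i(Q)$ be the last piece of $Q$, which has the smallest redundancy. Let $d_Q=\max_Qy_i-\min_Qy_i$. The block has $d_Q/r$ sources outside $T_{i(Q)}$. The event $I_{Q,k}=1$ means that $X^-_{i(Q)}=X^+_{i(Q)}=k$ and that none of these sources is in $S^+$. By (7),
$$q_{Q,k}=(1+o(1))\,p_{i(Q)}(k)\,(1-r^+)^{d_Q/r},\qquad 1-2d_Q\le(1-r^+)^{d_Q/r}\le1.$$
In particular, (2) gives $q_{Q,k}\le q:=C/\sqrt z$.

Fix $R$ and sum over the blocks contained in $[k-R\sqrt k,\,k+R\sqrt k]$. Their spreads $d_Q$ add up to at most $2R\sqrt k$, since blocks are consecutive in sorted order. So replacing $(1-r^+)^{d_Q/r}$ by $1$ changes the sum by $O(R)$. Every subinterval $I$ contains $\nu(I)/s+O(1)$ of the points $y_{i(Q)}$. By (F) and (3), we obtain
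$$v_k\ge\frac{\lambda(k)}s\Big(\int_{-R}^R\varphi_{1-r}(u)\,du-o(1)\Big)-O(R).$$
Since $\lambda(k)/s\to\infty$ and $R$ is arbitrary, the claim follows.

*Step 2: first and second moments.* Put
$$u_k=\lfloor(1+\varepsilon)\lambda(k)/s\rfloor+1,\qquad \pi_k=e^{-v_k}v_k^{u_k}/u_k!.$$
Then $u_k=(1+\varepsilon+o(1))v_k=O(\log z)$, so $qu_k\to0$ and $qv_k\to0$.

The sum of $\prod_{Q\in\mathcal A}q_{Q,k}$ over all sets $\mathcal A$ of $u_k$ blocks lies between $(v_k-u_kq)^{u_k}/u_k!$ and $v_k^{u_k}/u_k!$. Also $\prod_Q(1-q_{Q,k})\ge e^{-v_k(1+q)}$. Hence
$$\mathbf P(V_k=u_k)\ge\frac{(v_k-u_kq)^{u_k}}{u_k!}\,e^{-v_k(1+q)}=(1-o(1))\pi_k.$$
For $k\ne l$, sum over the two disjoint sets of blocks counted by $V_k$ and $V_l$. Every other block contributes a factor $1-q_{Q,k}-q_{Q,l}\le e^{-q_{Q,k}-q_{Q,l}}$. Thus
$$\mathbf P(V_k=u_k,\ V_l=u_l)\le\frac{v_k^{u_k}}{u_k!}\,\frac{v_l^{u_l}}{u_l!}\,e^{-v_k-v_l+2q(u_k+u_l)}=(1+o(1))\pi_k\pi_l.$$

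*Step 3: conclusion.* Stirling's formula gives $\log\pi_k=-(h(\varepsilon)+o(1))\lambda(k)/s$. As $\lambda(k)\le\lambda(z)$, the hypothesis gives $\pi_k\ge z^{-1+\zeta}$ for some $\zeta>0$. So $\sum_{k\in J}\pi_k\to\infty$.

Let $G=\#\{k\in J:V_k=u_k\}$. By Step 2, $\mathbf EG\to\infty$ and $\mathbf EG^2\le(1+o(1))(\mathbf EG)^2$. Hence whp $G\ge1$. For such a $k$ we have $D_k\ge su_k>(1+\varepsilon)\lambda(k)$. □

## B.6 Proof Theorem 1(c) (observed frequencies)

*Sufficiency.* Assume (F) and (S). Fix $\delta$ and put $z=(1-\delta)k_2$. By (9), $z=o(\sqrt b)$. By part (b), $\mu_k/\lambda(k)\to1$ on $W_\delta$. By (S), Lemma 4 applies to the integers of $W_\delta$ for every $\varepsilon>0$.

*Necessity of (F).* The plain arrangement is an $s$-arrangement for every $s$. Assume that $D_k/\lambda(k)\to1$ in probability inside the window for this arrangement. By integrality, $\lambda\to\infty$ inside the window.

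Let $k$ be an interior sequence of integers, and fix a small $\delta$. Whp
$$b=\sum_llD_l\ge\sum_{k\le l\le(1+\delta)k}lD_l\ge ck^2\lambda(k).$$
Since $b$ is deterministic, $k=o(\sqrt b)$, and Lemma 3 applies with $z=k$.

In the plain arrangement, $D_k^\pm$ are sums of independent indicators, so their variances are at most their means. Chebyshev's inequality and Lemmas 1 and 3 show that
$$\frac{D_k-\mu_k}{\mu_k+\lambda(k)}\to0\quad\text{in probability.}$$
Together with $D_k/\lambda(k)\to1$, this forces $\mu_k/\lambda(k)\to1$. Part (b) now gives (F).

*Necessity of (S).* Suppose (S) fails. Along a subsequence there is an interior $z$ with $\lambda(z)\le C_1s\log z$, for a constant $C_1\ge1$. Put
$$s'=\min\{s,\ \lceil\lambda(z)/\log z\rceil\}.$$
Then $\lambda(z)\le C_1s'\log z$. Moreover $s'/\lambda(z)\le1/\log z+1/\lambda(z)\to0$.

Choose $\varepsilon>0$ with $h(\varepsilon)C_1<1$. By Lemma 5, the convergence fails for the nested $s'$-arrangement. This is an $s$-arrangement, and it is the plain one when $s=1$. □

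# C Details Section 4 (truncated power laws)

Write $Y=rK$. Applying (T) with $j=\lceil y/r\rceil$ gives
$$\nu[y,\infty)=(\Lambda(y)-\Lambda(Y))_++O(r\lambda(y)+1)\qquad(y\ge r), \tag{10}$$
and $\nu(Y,\infty)=0$. We have $\Lambda(Y)=NK^{-\gamma}\ge1$, and $r\lambda(y)\le\gamma\Lambda(y)$ for $y\ge r$. For $y<r$ we have $\nu[y,\infty)=a_u=O(N)=O(\Lambda(y))$. So (A2) holds with $H=O(1)$.

## C.1 Proof Corollary 1 (three cores)

(a) By (10), inside the window,
$$\nu[y,\infty)/\Lambda(y)=(1-(y/Y)^\gamma)_++o(1)+O(1/\Lambda(y)).$$
If $k_2=o(Y)$, then $\Lambda(y)\ge(Y/y)^\gamma\to\infty$, and (L) holds. In this case (T) also gives $a_{uk}=(1+o(1))Nk^{-\gamma}$, which proves the claim on $r_{uk}$. Conversely, (L) forces $\Lambda\to\infty$ by integrality. Taking $y=3k_2/4$ in the display then gives $k_2=o(Y)$.

(b) Under (F), for large $n$ the interval $[y,y+t\sqrt y)$ contains a piece, for every interior $y$ and fixed $t$. Hence $y\le Y$ and $\liminf t\sqrt y\,\lambda(y)\ge1$. As $t$ is arbitrary, this gives $\limsup k_2/Y\le1$ and $\sqrt{k_2}\,\lambda(k_2)\to\infty$, which are the stated conditions. Conversely, under these conditions (10) gives
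$$\nu[y,y+t\sqrt y)=(1+o(1))\,t\sqrt y\,\lambda(y)+O(\lambda(y)+1)$$
inside the window, and (F) follows.

(c) Condition (S) is equivalent to $k_2^{\gamma+1}\log k_2=o(m/s)$. This implies $k_2^{\gamma+1/2}=o(m)$, so the claim follows from (b) and Theorem 1(c). □

## C.2 Proof Theorem 2 (end of the core)

Since $\log\kappa\sim\log(m/s)/(\gamma+1)$, for each fixed $x>0$ we have
$$\frac{h(\varepsilon)\lambda(x\kappa)}{s\log(x\kappa)}\to x^{-\gamma-1}. \tag{11}$$
We use the window $(k_1/2,\ k_2)$ with $k_2=\min\{Y,2\kappa\}$. By (11), $\lambda(k_2)/s\to\infty$. So (F) holds by C.1(b), and $\mu_k/\lambda(k)\to1$ inside the window. Fix a small $\delta>0$.

*Lower bound.* The sequence $z=(1-\delta)k_*$ is interior, and $z=o(\sqrt b)$ by (9). By (11) and monotonicity,
$$\liminf\frac{h(\varepsilon)\lambda(z)}{s\log z}\ge(1-\delta)^{-\gamma-1}>1.$$
The lower limit still exceeds $1$ with some $\varepsilon'<\varepsilon$ in place of $\varepsilon$. Apply Lemma 4 with $\varepsilon'$ to the integers of $[k_1,z]$. It shows that whp $k_{\rm end}>z$, in every $s$-arrangement.

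*Upper bound.* Passing to subsequences, we may assume that one of two cases holds for all $n$.

Suppose $Y\le(1+3\delta)\kappa$, and put $k=\lceil(1+\delta)Y\rceil$. Every piece has $y_i\le Y<(1-\delta/2)k$, so $D_k\le Z_k(\delta/2)$. By Lemma 1, $D_k/\lambda(k)\to0$ in probability. Since $\varepsilon<1$, whp $k_{\rm end}\le k\le(1+O(\delta))k_*$.

Suppose instead $Y>(1+3\delta)\kappa$. Then $k_*=\kappa$, and $z=(1+\delta)\kappa$ is interior. By (11), Lemma 5 applies. So in the nested arrangement, whp $k_{\rm end}\le(1+\delta)^2k_*$.

Letting $\delta\to0$ completes the proof. □

## C.3 Proof Proposition 1 (shape of the tail)

For $k>2Y$ we have $D_k\le B_k\le Z_k(1/2)$. The first limit shape is zero there, and the second is at most $\Phi(-\sqrt Y)\to0$. By Lemma 1, it remains to treat $k_1\le k\le2Y$.

(a) In this range $\Lambda(k)\ge\Lambda(2Y)\to\infty$. By (10) and Lemma 1, whp both bounds in (5) equal
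$$\Lambda(k)\big[(1-(k/Y)^\gamma)_++O(\delta)\big]$$
for all $k$. Let $\delta\to0$.

(b) Take any sequence of integers $k\in[k_1,2Y]$. Since $\lambda(2Y)\to\infty$, (10) gives the bound on $\nu_k$ required in Lemma 2. Pass to a subsequence along which $r\to r_*$ and $(Y-k)/\sqrt k\to x_*\in[-\infty,\infty]$. By (10), $\nu_k$ converges vaguely to Lebesgue measure on $(-\infty,x_*)$. Lemma 2 gives
$$\mu_k/\lambda(k)\to\Phi\big(x_*/\sqrt{1-r_*}\big).$$
This is also the limit of $\Phi\big((Y-k)/\sqrt{(1-r)Y}\big)$. Indeed, $Y/k\to1$ if $x_*$ is finite, and otherwise the argument tends to $x_*$. So the claim holds uniformly with $\mu_k$ in place of $D_k$. In particular $\mu_k\le(1+o(1))\lambda(k)$.

By (10), $\nu[Y/2,\infty)\ge cY\lambda(Y)$. Then (8) gives $Y^2/b\le Cs/\lambda(Y)\to0$. Lemma 4 therefore applies with $z=2Y$ and every $\varepsilon>0$, and lets us replace $\mu_k$ by $D_k$. □
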